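# Optimal Damping of Mass–Spring Chains by Nearest-Neighbor Dampers

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $n$ linear oscillators with given masses and stiffnesses, the fastest decay rate that a symmetric damping matrix can produce is the geometric mean of the natural frequencies. The known construction may need a damper between every two masses. We prove that every chain with positive definite stiffness reaches the same rate with $n$ grounded dampers and $n-1$ dampers between neighbors. Negative damping coefficients are allowed, as they must be already for $n=2$. For oscillators that are not joined by springs, the $n-1$ coupling dampers can be placed along any prescribed tree and chosen passive. The proofs use the Brouwer degree, weighted in the case of a chain by roots of unity. The statement for chains fails for weakly coupled uniform rings with an even number $n\ge4$ of masses.

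**Key words.** optimal damping, tridiagonal quadratic pencil, inverse eigenvalue problem, Brouwer degree

**MSC codes.** 15A29, 70J25, 55M25

## 1. Introduction

Take two masses in series, the first attached to a wall by a spring and the second attached to the first. A viscous damper can be mounted in three places: between the masses, or between either mass and the ground. The characteristic polynomial is a quartic, and the dampers change only its three middle coefficients. Arnold, Gendelman and Zharnitsky [1] showed that three dampers, possibly with negative coefficients, always suffice to merge the four roots into one, and that this gives the fastest decay.

With $n$ degrees of freedom the motion obeys
$$
M\ddot{\mathbf x}+2C\dot{\mathbf x}+K\mathbf x=0. \tag{1.1}
$$
Throughout, the three matrices are real and symmetric, $M$ and $K$ are positive definite, and no sign condition is imposed on $C$. Put
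$$
L(s)=Ms^2+2Cs+K,\qquad P(s)=\det L(s),\qquad \omega_*=\Big(\frac{\det K}{\det M}\Big)^{1/2n}.
$$
The largest real part of a root of $P$ is at least $-\omega_*$, with equality exactly when
$$
P(s)=\det M\,(s+\omega_*)^{2n}. \tag{1.2}
$$
We call $C$ *optimal* if (1.2) holds. The underlying minimax problem goes back at least to Freitas and Lancaster [4]. In [2], an optimal matrix is constructed for every $M$ and $K$ from the Weyl–Horn theorem.

That construction gives no control over which entries of $C$ vanish, and sparsity constraints are left there for future work. In particular, the chain treated in [2] is allowed $n(n+1)/2$ dampers, most of which join distant masses. This suggests the following question.

**Problem.** Is the unconstrained optimum still attainable if each damper must join a mass either to the ground or to a mass that shares a spring with it?

For a chain the count is exact, as it was for two masses: a tridiagonal $C$ has $2n-1$ entries, and (1.2) consists of $2n-1$ equations. But the equations are nonlinear and the solution has to be real, so the count does not decide the matter.

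Our main result (Theorem 4.4) is that **the answer is yes for every chain**. If $M$ is diagonal and $K$ is tridiagonal, there is a tridiagonal optimal $C$. The theorem also covers tridiagonal $M$ with $M_{k,k+1}K_{k,k+1}\le0$ for all $k$. Two further results accompany it.

- If $M$ and $K$ are both diagonal, then *every* tree on the $n$ masses supports an optimal $C$ with nonpositive off-diagonal entries (Corollary 3.4). The degree behind this statement counts the linear extensions of an orientation of the tree.
- For weakly coupled uniform rings of even length $n\ge4$ the answer is no, although a ring offers $2n$ unknowns (Proposition 6.1).

Earlier inverse problems for sparse quadratic pencils treat the stiffness as an unknown. Ram and Elhay [10] construct tridiagonal damping and stiffness matrices from two spectra. Hassani Monfared and Lancaster [7] realize distinct real eigenvalues with prescribed graphs by perturbing a diagonal system. Here $M$ and $K$ are given, the root has multiplicity $2n$, and no parameter is small.

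Degree arguments for inverse eigenvalue problems go back at least to Friedland [5]. Signed counts of linear extensions occur as degrees, for other equations, in the work of Soprunova and Sottile [11]. For a chain the ordinary degree is zero. We therefore split the solutions into classes that persist under deformation, in the spirit of Nielsen theory, and weight each class by an $n$th root of unity. The weighted degree has modulus $n$.

Section 2 collects the tools. Section 3 treats trees, and Section 4 uses that result to start the deformation for chains. Section 5 gives examples, Section 6 turns to mechanical models, including the ring, and Section 7 lists open problems.

## 2. Preliminaries

### 2.1. Damper networks and two elementary bounds

A symmetric matrix $C$ is *supported* on a graph with vertices $1,\dots,n$ if $C_{ij}=0$ whenever $i\ne j$ are not adjacent. It is realized by a damper with coefficient $-2C_{ij}$ on each edge and a grounded damper with coefficient $2\sum_jC_{ij}$ at each mass $i$. A damper is *passive* if its coefficient is nonnegative.

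We recall the lower bound; see [2].

**Lemma 2.1.** *Some root of $P$ has real part at least $-\omega_*$. If no root has a larger real part, then (1.2) holds.*

*Proof.* The moduli of the $2n$ roots have product $\omega_*^{2n}$. If all real parts are at most $-\omega_*$, then all moduli are at least $\omega_*$. Hence they all equal $\omega_*$, and every root is $-\omega_*$. ∎

We will approach (1.2) through the polynomials
$$
(s^2+2\zeta\omega_*s+\omega_*^2)^n,\qquad 0\le\zeta<1,
$$
which have no real roots. The next lemma permits passage to the limit.

**Lemma 2.2.** *The triples $(M,C,K)$ for which $P$ has no real roots form an open convex set. On this set*
$$
-(M+K)\prec 2C\prec M+K.
$$

*Proof.* Openness follows from continuity of the roots. Since $L(0)=K\succ0$, the polynomial $P$ has no real roots if and only if $L(s)\succ0$ for all real $s$. This condition is convex, and $s=\pm1$ gives the bound. ∎

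### 2.2. Degree

We use the homotopy invariance of the Brouwer degree in the following form [9]. Let $F:[0,1]\times\mathbb R^m\to\mathbb R^m$ be continuous with compact zero set $Z$, and let $Z'$ be open and closed in $Z$. Then the degree of $F(t,\cdot)$ around the slice $Z'_t$ does not depend on $t$.

Here the degree is taken on any bounded open set that contains $Z'_t$ and has no other zeros in its closure. It is additive and vanishes if the slice is empty. At a *regular* zero, meaning one with nonzero Jacobian, it is the sign of the Jacobian.

## 3. Dampers along a tree

In this section $M=I$ and $K=\operatorname{diag}(\omega_1^2,\dots,\omega_n^2)$ with $\omega_i>0$ in any order. A diagonal mass matrix reduces to this case by a scaling that preserves the support of $C$ and the signs of its entries.

Fix a tree $T$ on $\{1,\dots,n\}$. For each edge $e$, choose one of the two components of $T-e$ and call its vertex set $S_e$. Direct $e$ away from its endpoint in $S_e$. Let $N$ be the number of *linear extensions* of this orientation, that is, of permutations $w$ with $w(i)<w(j)$ for every arrow $i\to j$. A tree has no cycles, so $N\ge1$.

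Let $\mathcal P$ be the set of real monic polynomials $p$ of degree $2n$ that are positive on $\mathbb R$ and satisfy $p(0)=\det K$. It is a convex open subset of an affine space of dimension $2n-1$. Write the roots of $p\in\mathcal P$ as $\lambda_j,\bar\lambda_j$ with $|\lambda_1|\ge\dots\ge|\lambda_n|$, and put
$$
g_e(p)=\sum_{j=1}^{|S_e|}\log|\lambda_j|-\sum_{i\in S_e}\log\omega_i .
$$

We would like to compute the degree of $C\mapsto P$ on the matrices with negative entries on the edges, but this set has a boundary. We remove the boundary by a device: once the coefficient of a damper has dropped to zero, its parameter goes on to transfer stiffness across the edge.

Let $H=\{y\in\mathbb R^n:\sum y_i=0\}$ and
$$
u_e=\mathbf 1_{S_e}-\frac{|S_e|}{n}\mathbf 1\in H .
$$
If $y=\sum_e\tau_eu_e$, then
$$
\tau_e=y_i-y_j\qquad\text{for the arrow } e=(i\to j), \tag{3.1}
$$
because all the other vectors $u_{e'}$ have equal coordinates at $i$ and $j$. In particular, the $u_e$ form a basis of $H$.

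Take $c\in\mathbb R^n$ and a real number $b_e$ for each edge. Let $C(c,b)$ be the matrix supported on $T$ with diagonal $c$ and with entry $-\max(b_e,0)$ on the edge $e$. Set
$$
\tau_e=\max(-b_e,0),\qquad y=\sum_e\tau_eu_e,\qquad K(b)=\operatorname{diag}\big(\omega_i^2\exp(2y_i)\big),
$$
and define
$$
\Phi(c,b)=\det\big(s^2I+2sC(c,b)+K(b)\big).
$$
Since $\det K(b)=\det K$, this is a continuous map from $\mathbb R^{2n-1}$ to the affine space containing $\mathcal P$.

**Lemma 3.1.** *Suppose that $\Phi(c,b)=p\in\mathcal P$. Then $\langle y,u_e\rangle\le g_e(p)$ for every edge with $b_e\le0$, and*
$$
\|y\|^2\le\sum_e\tau_e\,g_e(p). \tag{3.2}
$$

*Proof.* If $b_e\le0$, the pencil is block diagonal with respect to $S_e$ and its complement. The determinant of the $S_e$ block is a real monic factor of $p$ of degree $2|S_e|$. Its value at zero is therefore a product of $|S_e|$ of the numbers $|\lambda_j|^2$. This value is also $\prod_{i\in S_e}\omega_i^2\exp(2y_i)$. Taking logarithms gives
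$$
\langle y,u_e\rangle=\sum_{i\in S_e}y_i\le g_e(p).
$$
To obtain (3.2), multiply by $\tau_e$ and sum, noting that $\tau_e=0$ on the remaining edges. ∎

**Lemma 3.2.** *For each $p\in\mathcal P$, the zero set of $\Phi-p$ is compact and the degree around it is $\pm N$.*

*Proof.* Choose $p'\in\mathcal P$ whose roots $\lambda_1',\dots,\lambda_n'$ in the upper half-plane have strictly decreasing moduli. For $0\le t\le1$, replace $\omega_i$ by $\omega_i^{1-t}\omega_*^t$ and $p$ by $(1-t)p+tp'$, keeping the sets $S_e$ fixed. The determinant of $K$ does not change, and the numbers $g_e$ stay bounded.

By (3.1), $\tau_e\le2\|y\|$. Hence (3.2) bounds $y$ and $\tau$ on the zero set, uniformly in $t$. Lemma 2.2 then bounds $C(c,b)$. The zero set of the deformation is thus compact, and we may compute the degree with $p=p'$ and all $\omega_i=\omega_*$.

Let $(c,b)$ be a zero, and suppose that some $b_e\ge0$. Delete the edges on which $b$ is negative, and let $V$ be the component containing $e$. By (3.1), $y$ is constant on $V$. The pencil therefore has a direct summand
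$$
s^2I+2sC_V+\gamma^2I
$$
of size at least two, for some $\gamma>0$. Diagonalizing $C_V$ shows that all its nonreal roots have modulus $\gamma$. This contradicts the choice of $p'$.

So every $b_e$ is negative and the pencil is diagonal, with entries
$$
q_i=s^2+2c_is+\omega_*^2\exp(2y_i).
$$
We must have $q_i=(s-\lambda'_{w(i)})(s-\bar\lambda'_{w(i)})$ for a permutation $w$, which determines $c$ and $y$. By (3.1), the corresponding $\tau_e$ are all positive exactly when $w$ is a linear extension. There are thus $N$ zeros.

It remains to compare their signs. Consider the map $\Psi(c,y)=q_1\cdots q_n$ for $(c,y)\in\mathbb R^{2n}$, on the set where the $q_i$ are distinct and have no real roots. This set is connected, since it is homeomorphic to the set of $n$-tuples of distinct points of the upper half-plane. The differential of $\Psi$ is injective there. Indeed, if $\sum_i\delta q_i\prod_{j\ne i}q_j=0$, then $q_i$ divides $\delta q_i$, which has degree at most one and so vanishes. Hence the Jacobian of $\Psi$ has a constant sign.

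The constant term of $\Psi$ is a function of $\sum y_i$ alone, with positive derivative. The restriction of $\Psi$ to $\mathbb R^n\times H$ therefore has a Jacobian of constant sign as well. Near each of the $N$ zeros, $\Phi$ is this restriction composed with the same linear isomorphism $(c,b)\mapsto(c,-\sum b_eu_e)$. So the zeros are regular and their signs agree. ∎

We can now discard the auxiliary transfers of stiffness.

**Theorem 3.3.** *Let $M=I$, let $K$ be diagonal, and let $p\in\mathcal P$ satisfy $g_e(p)\le0$ for every edge of $T$. Then $P=p$ for some $C$ that is supported on $T$ and has nonpositive off-diagonal entries.*

*If all $g_e(p)<0$, then every such $C$ is negative on all edges, and the degree of $C\mapsto P-p$ around the set of these matrices is $\pm N$.*

*Proof.* By (3.2), every zero of $\Phi-p$ has $y=0$. Thus $b\ge0$ and $K(b)=K$, so the zeros correspond exactly to the required matrices. They exist by Lemma 3.2.

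If $b_e=0$, then Lemma 3.1 gives $g_e(p)\ge0$. So under strict inequalities all $b_e$ are positive. Near such points $(c,b)\mapsto C$ is a fixed linear isomorphism, which gives the degree. ∎

**Corollary 3.4.** *If $M$ and $K$ are diagonal, every tree on the $n$ masses supports an optimal $C$ with nonpositive off-diagonal entries. More generally, the best decay rate attainable on a graph is the smallest of the geometric means of the frequencies over its connected components.*

*Proof.* For each edge, at least one of the two sides has geometric mean frequency at least $\omega_*$. Choose it as $S_e$. Then Theorem 3.3 applies to $(s^2+2\zeta\omega_*s+\omega_*^2)^n$ for $0\le\zeta<1$. By Lemma 2.2, a subsequence of the solutions converges as $\zeta\to1$, and its limit is optimal.

For a general graph, the system splits over the components. Apply Lemma 2.1 and the first statement to each of them, using a spanning tree. ∎

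For a path, Theorem 3.3 becomes a tridiagonal form of the Weyl–Horn theorem. Every system (1.1) satisfies the hypothesis of the next corollary in its modal coordinates.

**Corollary 3.5.** *Let $M=I$ and $K=\operatorname{diag}(\omega_i^2)$ with $\omega_1\ge\dots\ge\omega_n$. For $p\in\mathcal P$ the following are equivalent.*

1. *$P=p$ for some symmetric $C$.*
2. *$|\lambda_1\cdots\lambda_k|\le\omega_1\cdots\omega_k$ for $1\le k<n$.*
3. *$P=p$ for some symmetric tridiagonal $C$.*

*Proof.* A monic Hermitian quadratic pencil that is positive definite on $\mathbb R$ factors as $(sI-X^*)(sI-X)$; see [6]. Under condition 1, the matrix $X$ has singular values $\omega_i$, and its eigenvalues have moduli $|\lambda_j|$. Condition 2 is then Weyl's inequality [12]. Condition 2 implies 3 by Theorem 3.3 with $S_e=\{1,\dots,k\}$, and 3 implies 1. ∎

## 4. Dampers along a chain

Now let $n\ge2$ and let $M$ and $K$ be tridiagonal. We first assume that
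$$
M_{k,k+1}\le0<K_{k,k+1}\quad(1\le k<n),\qquad 0\le\zeta<1. \tag{4.1}
$$
Identify the symmetric tridiagonal matrices $C$ with $\mathbb R^{2n-1}$ and write $h_k=C_{k,k+1}$. For $\sigma\in\{\pm1\}^{n-1}$, let $C^\sigma$ be obtained from $C$ by replacing each $h_k$ with $\sigma_kh_k$.

We join the given system to an uncoupled one. For $0\le t\le1$ put
$$
M_t=(1-t)I+tM,\qquad K_t=(1-t)K_0+tK,\qquad K_0=\operatorname{diag}(4,1,\dots,1),
$$
$$
z_t=\Big(\frac{\det K_t}{\det M_t}\Big)^{1/2n}\big(-\zeta+i\sqrt{1-\zeta^2}\big).
$$
In this section $L(s)=M_ts^2+2Cs+K_t$. Its leading principal minors are denoted by $P_0=1,P_1,\dots,P_n$, and its off-diagonal entries by
$$
\ell_k(s)=tM_{k,k+1}s^2+2h_ks+tK_{k,k+1}.
$$
They satisfy
$$
P_{k+1}=L_{k+1,k+1}P_k-\ell_k^2P_{k-1}. \tag{4.2}
$$
At $t=0$, therefore, the minors are the same for $C$ and $C^\sigma$.

The polynomial
$$
F(t,C)=P_n(s)-\det M_t\,(s-z_t)^n(s-\bar z_t)^n
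$$
has no terms of degree $0$ or $2n$, so we regard $F$ as a map into $\mathbb R^{2n-1}$. Its zero set $Z$ is compact by Lemma 2.2. We must show that $Z$ meets the slice $t=1$.

### 4.1. The uncoupled end

**Lemma 4.1.** *There are a matrix $C_+$ with all $h_k>0$ and a sign $\epsilon=\pm1$ with the following properties. The zeros of $F(0,\cdot)$ are exactly the $2^{n-1}$ matrices $C_+^\sigma$, and the degree at $C_+^\sigma$ is $\epsilon\prod_k\sigma_k$.*

*Proof.* Apply Theorem 3.3 to the path, with $S_e=\{1,\dots,k\}$ for the $k$th edge. Here $|z_0|=2^{1/n}$, so $g_e=(k/n-1)\log2<0$, and $N=1$. Thus every zero has all $h_k\neq0$, and the zeros with all $h_k<0$ have total degree $\pm1$.

Next we show that $P_n$ determines the diagonal of $C$ and the squares $h_k^2$. Put $x=s+1/s$. Let $f(x)=\det(xI+2C)$, and let $f_1(x)$ be the same determinant with the first row and column removed. Then
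$$
s^{-n}P_n(s)=f(x)+\frac3s\,f_1(x).
$$
Replacing $s$ by $1/s$ and subtracting determines $f_1$, and hence $f$. Now
$$
f=(x+2C_{11})f_1-4h_1^2f_2,
$$
where $f_2$ is the next trailing minor, a monic polynomial of degree $n-2$. Division of $f$ by $f_1$ therefore determines $C_{11}$, $h_1^2$ and $f_2$. Repeating the division determines the other entries. This is the classical reconstruction of a Jacobi matrix from two spectra [8].

So there is exactly one zero for each choice of signs. The linear map $C\mapsto C^\sigma$ preserves $F(0,\cdot)$ and has determinant $\prod\sigma_k$, which gives the degrees. ∎

These degrees add up to zero. To prevent the cancellation we have to tell the zeros apart along the whole deformation.

### 4.2. An invariant with values in the roots of unity

Let $D$ be the set of pairs $(t,C)$ for which $P_n$ has no real roots. By Lemma 2.2 it is convex and relatively open in $[0,1]\times\mathbb R^{2n-1}$, and it contains $(1,0)$. Let $D'$ be obtained from $D$ by removing the points at which $t=0$ and some $h_k=0$. Then $D'$ is relatively open and star-shaped with respect to $(1,0)$. By Lemma 4.1, $Z\subset D'$.

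For $\operatorname{Im}s>0$ consider
$$
\frac{\ell_k(s)}{s}=2h_k+t\Big(M_{k,k+1}s+\frac{K_{k,k+1}}{s}\Big). \tag{4.3}
$$
By (4.1), this number has negative imaginary part if $t>0$, and it equals $2h_k$ if $t=0$. On $D'$ it is therefore nonzero and has a continuous argument in $[-\pi,0]$.

For $(t,C)\in D$, let $\mu_1,\dots,\mu_n$ be the roots of $P_n$ in the upper half-plane, with multiplicity. Define the continuous function
$$
R(t,C)=\prod_{j=1}^nP_{n-1}(\mu_j).
$$

**Lemma 4.2.** *The function $R$ has a continuous logarithm $\Lambda$ on $D'$. The function*
$$
\chi(t,C)=\frac{\exp(\Lambda(t,C)/n)}{P_{n-1}(z_t)}
$$
*is locally constant on $Z$, and its values there are $n$th roots of unity.*

*Proof.* On $D'$ no $\ell_k$ vanishes in the upper half-plane. By (4.2), a common root of $P_n$ and $P_{n-1}$ in that half-plane would be a root of $P_{n-2},\dots,P_0$, which is impossible. So $R\ne0$ on $D'$. Since $D'$ is star-shaped, $\Lambda$ exists.

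On $Z$ all the $\mu_j$ equal $z_t$. Hence $R=P_{n-1}(z_t)^n$ and $\chi^n=1$. A continuous function with finitely many values is locally constant. ∎

Changing the sign of $h_k$ at $t=0$ does not change $R$, but it does change the branch of the logarithm.

**Lemma 4.3.** *If $(0,C)\in D'$ and all $h_k>0$, then*
$$
\Lambda(0,C^\sigma)-\Lambda(0,C)=-2\pi i\sum_{k:\,\sigma_k=-1}k .
$$

*Proof.* The left side is continuous and takes values in $2\pi i\mathbb Z$. The matrices $C$ in question form a convex set, so it is constant. We evaluate it near the diagonal matrix $C_0$ with entries $j/(n+1)$, $1\le j\le n$.

At $(0,C_0)$ the pencil is diagonal, and its entries have nonreal roots that are all distinct. Let $B\subset D$ be a small ball around this point, intersected with $t\geq0$. On $B$ the roots $\mu_j$ are simple and continuous. We number them so that, at the center, $\mu_j$ is a root of $L_{jj}$.

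Let $Q_j$ be the principal minor of $L$ on the indices $j+1,\dots,n$, with $Q_n=1$. The numbers $P_{j-1}(\mu_j)$ and $Q_j(\mu_j)$ are nonzero at the center, and hence on $B$ if the ball is small enough.

The adjugate $A$ of the singular symmetric matrix $L(\mu_j)$ has rank at most one, so $A_{jj}A_{nn}=A_{jn}^2$. For a tridiagonal matrix,
$$
A_{jj}=P_{j-1}Q_j,\qquad A_{nn}=P_{n-1},\qquad A_{jn}=\pm P_{j-1}\,\ell_j\cdots\ell_{n-1}.
$$
Consequently,
$$
P_{n-1}(\mu_j)=\frac{P_{j-1}(\mu_j)}{Q_j(\mu_j)}\prod_{k=j}^{n-1}\ell_k(\mu_j)^2 .
$$
Multiplying over $j$, we obtain
$$
R=G\prod_{k=1}^{n-1}\prod_{j=1}^{k}\Big(\frac{\ell_k(\mu_j)}{\mu_j}\Big)^2,
\qquad
G=\prod_{j=1}^n\mu_j^{2(n-j)}\frac{P_{j-1}(\mu_j)}{Q_j(\mu_j)} .
$$

The function $G$ is continuous and nonzero on $B$, and $G(0,C^\sigma)=G(0,C)$. Shrink $B$ so that the values of $G$ lie in a disc not containing zero, and fix a branch of the logarithm on that disc. The set $B\cap D'$ is connected, being star-shaped with respect to any of its points with $t>0$. On this set, therefore,
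$$
\Lambda=\text{const}+\log G+2\sum_{k=1}^{n-1}\sum_{j=1}^k\log\frac{\ell_k(\mu_j)}{\mu_j},
$$
where the arguments in the double sum are taken in $[-\pi,0]$.

By (4.3), at $t=0$ each of the $k$ terms containing $\ell_k$ equals $\log(2h_k)$. Changing $h_k$ from positive to negative adds $-\pi i$ to each of them and leaves $\log G$ unchanged. It thus adds $-2\pi ik$ to $\Lambda$. ∎

### 4.3. The weighted count

For each $n$th root of unity $\xi$, the set $Z\cap\{\chi=\xi\}$ is open and closed in $Z$. The degree $d_\xi$ of $F(t,\cdot)$ around its slice is therefore independent of $t$.

Put $\rho=\exp(-2\pi i/n)$. The denominator of $\chi$ is the same at all the points $(0,C_+^\sigma)$, so Lemma 4.3 gives
$$
\chi(0,C_+^\sigma)=\chi(0,C_+)\prod_{k:\,\sigma_k=-1}\rho^k .
$$
Together with Lemma 4.1, this yields
$$
\sum_\xi\xi\,d_\xi
=\epsilon\,\chi(0,C_+)\sum_\sigma\ \prod_{k:\,\sigma_k=-1}(-\rho^k)
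=\epsilon\,\chi(0,C_+)\prod_{k=1}^{n-1}(1-\rho^k).
$$
The last product is the value of $1+x+\dots+x^{n-1}$ at $x=1$. Hence
$$
\Big|\sum_\xi\xi\,d_\xi\Big|=n. \tag{4.4}
$$
In particular some $d_\xi$ is nonzero, and $F(1,\cdot)$ has a zero. This is the substance of the main theorem.

**Theorem 4.4.** *Let $M$ and $K$ be real symmetric positive definite tridiagonal matrices with*
$$
M_{k,k+1}K_{k,k+1}\le0\qquad(1\le k<n),
$$
*as is the case when $M$ is diagonal. For every $\zeta\in[0,1]$ there is a real symmetric tridiagonal $C$ such that*
$$
\det(Ms^2+2Cs+K)=\det M\,(s^2+2\zeta\omega_*s+\omega_*^2)^n .
$$
*In particular, there is a tridiagonal optimal damping matrix.*

*Proof.* The case $n=1$ is immediate, and under (4.1) the claim has just been proved. In general, conjugation by a diagonal matrix with entries $\pm1$ arranges that $M_{k,k+1}\le0\le K_{k,k+1}$ for all $k$. The pair $(K,\zeta)$ is then a limit of pairs satisfying (4.1). The corresponding damping matrices are bounded by Lemma 2.2, and any limit point solves the problem. ∎

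**Remark 4.5.** Under (4.1), identity (4.4) gives $\sum|d_\xi|\ge n$. So there are at least $n$ solutions whenever all of them are regular.

## 5. Examples

### 5.1. Three uncoupled oscillators

Let $M=I$ and $K=\operatorname{diag}(4,1,\tfrac14)$. This system is used in [2] to illustrate non-uniqueness, and the passive matrix displayed there couples all three pairs. On the path $1,2,3$ we try
$$
C=\begin{pmatrix}2\eta&-2\beta&0\\-2\beta&3-\frac52\eta&-\beta\\0&-\beta&\frac12\eta\end{pmatrix}.
$$
With $x=s+1/s$,
$$
s^{-3}P(s)=(x+6-5\eta)\big(x^2+5\eta x+4\eta^2+\tfrac94\big)-4\beta^2(5x+8\eta).
$$
This equals $(x+2)^3$, so that $P=(s+1)^6$, for
$$
\eta=\frac{35+9\sqrt{89}}{136}\approx0.8817,\qquad 
\beta=\sqrt{\frac{120\eta-84\eta^2-39}{80}}\approx0.1371 .
$$
All row sums of $C$ are positive. Thus five passive dampers attain the optimum.

### 5.2. Dependence on the tree

Take $p=(s^2+2\zeta\omega_*s+\omega_*^2)^n$ with $0\le\zeta<1$, and suppose that neither side of any edge has geometric mean frequency exactly $\omega_*$. Each arrow then points from the side with the larger geometric mean to the side with the smaller one. If all solutions are regular, Theorem 3.3 provides at least $N$ of them with negative couplings.

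- For a path with frequencies in monotone order, $N=1$. This agrees with the uniqueness up to sign found in [1] for $n=2$.
- For a star whose leaves all have frequencies above $\omega_*$, $N=(n-1)!$.
- For a path whose arrows alternate, $N$ is the number of alternating permutations, namely $1,2,5,16,61$ for $n=2,\dots,6$.

## 6. Mechanical applications

### 6.1. Chains and rods

Theorem 4.4 applies to any anchored chain of lumped masses, such as a multistage suspension or a shear building. The hypothesis on $M$ also covers linear finite element models of an anchored nonuniform rod. There the off-diagonal mass entries are positive and the off-diagonal stiffness entries are negative.

For $n$ equal masses $m$ joined to each other and to two walls by springs of stiffness $k$, we have $\det K=(n+1)k^n$. Nearest-neighbor and grounded dampers therefore attain the rate
$$
\omega_*=(n+1)^{1/2n}\sqrt{k/m},
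$$
which is obtained in [2] with unrestricted dampers. Proportional damping cannot do better than the lowest frequency $2\sqrt{k/m}\,\sin\frac{\pi}{2(n+1)}$, which tends to zero as $n$ grows.

As a numerical illustration, for $n=3$ and $k=m=1$ the five equations (1.2) have the solution
$$
C\approx\begin{pmatrix}1.310&-0.482&0\\-0.482&1.135&-0.256\\0&-0.256&1.335\end{pmatrix}.
$$
All five dampers are passive. The rate is $2^{1/3}\approx1.260$, against $0.765$ for proportional damping.

### 6.2. Rings

Closing the chain into a ring adds an unknown, yet it can destroy the conclusion. Let $\Pi$ be the cyclic shift on $\mathbb R^n$, and take
$$
M=I,\qquad K=(I-r\Pi)(I-r\Pi)^T=(1+r^2)I-r(\Pi+\Pi^T).
$$
Neighboring masses are joined by springs of stiffness $r$, and each mass is grounded by a spring of stiffness $(1-r)^2$. The value $r=(3-\sqrt5)/2$ makes all the springs equal.

**Proposition 6.1.** *If $n\ge4$ is even and $0<r\le\frac12$, then no optimal damping matrix is supported on the ring. Moreover, the supremum of the decay rates attainable on the ring is strictly less than $\omega_*$.*

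*Proof.* Since $\det K=(1-r^n)^2$, we have $\omega_*^n=1-r^n$. The diagonal entries and the nearest-neighbor entries of $K^{-1}$ are, respectively,
$$
a_0=\frac{1+r^n}{(1-r^2)\,\omega_*^n},\qquad a_1=\frac{r+r^{n-1}}{(1-r^2)\,\omega_*^n}.
$$
Suppose that $C$ is optimal and supported on the ring. The coefficients of $s^{2n-1}$ and $s$ in (1.2) give
$$
\operatorname{tr}C=n\omega_*,\qquad \operatorname{tr}(K^{-1}C)=n/\omega_* .
$$
Put $\kappa=-\frac2n\sum_jC_{j,j+1}$, with indices modulo $n$. The second identity becomes
$$
a_0\omega_*-a_1\kappa=1/\omega_*. \tag{6.1}
$$

The unit vector $v$ with coordinates $(-1)^j/\sqrt n$ satisfies $v^TKv=(1+r)^2$ and $v^TCv=\omega_*+\kappa$. For real $s<-\omega_*$ the matrix $L(s)$ is nonsingular. It is positive definite as $s\to-\infty$, and hence on this whole half-line. Testing $L(-1-r)$ on $v$ gives
$$
\omega_*+\kappa<1+r .
$$
Eliminate $\kappa$ by (6.1) and multiply by $a_1(1-r)\omega_*^n$. The inequality becomes
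$$
(1+r^{n-1})\,\omega_*-(1-r)\,\omega_*^{n-1}<r+r^{n-1}.
$$
Since $\omega_*<1$, this is equivalent to
$$
(1-r)\big(1+\omega_*+\dots+\omega_*^{n-2}\big)<1+r^{n-1}.
$$
The left side is at least $\frac12\cdot3\cdot\frac{15}{16}=\frac{45}{32}$, and the right side is at most $\frac98$. This is a contradiction.

Finally, suppose that the decay rates of a sequence of matrices on the ring tend to $\omega_*$. As in Lemma 2.1, all roots then tend to $-\omega_*$. The coefficients of $s^{2n-1}$ and $s^{2n-2}$ are $2\operatorname{tr}C$ and $\operatorname{tr}K+2(\operatorname{tr}C)^2-2\operatorname{tr}C^2$, so the sequence is bounded. A limit point would be optimal, which we have just excluded. ∎

## 7. Discussion and open problems

For a chain, restricting dampers to neighbors and to the ground costs nothing in asymptotic decay rate, while for some rings it does. The natural case left open is a *branched* tree of springs. Corollary 3.4 covers every tree, but only when there are no springs between the masses. The proof of Theorem 4.4 does not carry over, because an eigenvector can vanish on a whole branch and $R$ can then be zero. We do not know whether the theorem itself extends.

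Another question is uniqueness. For uncoupled oscillators arranged along a path by frequency, the degree is $\pm1$, and Lemma 4.1 proves uniqueness up to signs for one choice of frequencies. Is the tridiagonal matrix of Corollary 3.5 always unique up to signs? A positive answer would resemble the convexity theorem of Bloch, Flaschka and Ratiu for Jacobi matrices [3].

Our results do not remove the need for active elements. Already for two masses, the optimal matrix is indefinite when the frequency ratio exceeds $3+\sqrt8$; see [1]. Corollary 3.4 confines the active elements to the grounded dampers when the oscillators are uncoupled. It would be useful to know when this can be done for a chain, and whether the uniform chain of Section 6.1 has a passive tridiagonal optimum for every $n$.

Lastly, the proofs establish existence and give no formula for $C$. The deformation of Section 4 starts from matrices computed by polynomial division, so it suggests a continuation method. The numerical behavior of that method near a root of multiplicity $2n$ remains to be studied.
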